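# Long Edges in Lexicographic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the geometric lexicographic flow problem, supplies are shipped to demands in a metric space, with shorter edges taking strict priority over longer ones. We bound the expected amount shipped farther than $t$ when the capacities are sums of independent pieces of finite variance, balanced by a symmetry of their distribution. We deduce that the typical distance $X$ satisfies $\mathbb P(X>t)=O(t^{-d/2})$ in the stable matching of two independent unit-intensity Poisson processes in $\mathbb R^d$, and in the critical stable allocation of Lebesgue measure to a Poisson process. The exponent is optimal for $d\le 2$. This proves a conjecture of Holroyd, Pemantle, Peres, and Schramm in the plane, and its finiteness half in every dimension.

## 1 Introduction

Kozen [11] introduced the *lexicographic flow problem*, a transportation problem in which the edges are ranked and each rank must carry as much flow as the higher ranks allow. His motivation was a model of bird migration. The supplies are the counts of a species on one day, the demands are the counts on the next, and shorter edges outrank longer ones. The flow is read as an account of where the birds went.

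Here we ask how far such a flow sends the birds when there is no migration to find. If the two counts are independent samples of the same population, then every long edge is an artifact. There is reason for concern, because the lexicographic order accepts any amount of long-distance flow in exchange for a slight gain at a shorter distance. In the worst case, the total length exceeds the optimum by a factor polynomial in the number of points [14].

The question has been studied in probability under another name. With unit capacities and no ties, the lexicographic flow is the greedy matching, which is also the stable matching [6] when every point prefers nearer partners. Holroyd, Pemantle, Peres, and Schramm [10] considered the stable matching of two independent Poisson processes of intensity 1 in $\mathbb R^d$. For the distance $X$ from a typical point to its partner, they proved $\mathbb P(X>t)=O(t^{-s})$, where $s=1/2$ for $d=1$, $s=0.496\ldots$ for $d=2$, and $s$ is smaller still in higher dimensions. They conjectured that

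$$\mathbb E X^\alpha<\infty\quad\Longleftrightarrow\quad \alpha<d/2\qquad(\alpha>0). \tag{1.1}$$

Less was known about the stable allocation of Hoffman, Holroyd, and Peres [8], in which one of the two processes is replaced by Lebesgue measure. In the *critical* case, where supply and demand have equal density, they proved $\mathbb E X^{1/18}<\infty$ for $d=1$. They left open the problem of finding any quantitative upper bound for $d\ge2$ [9].

We prove one inequality that applies to all of these models, with ties and real capacities allowed. Suppose the space is divided into $N$ parts of diameter at most $t$, and the capacities are sums of independent pieces with total variance $\sigma^2$, in the sense of Section 2.3. Suppose also that either the two days are exchangeable, or the parts are symmetric and the expected totals agree. Then the expected amount shipped farther than $t$ is at most $\sigma\sqrt N/2$. This has the following consequences.

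- In both Poisson models above, $\mathbb P(X>t)=O(t^{-d/2})$ for every $d$. For the planar matching, the bound is $\mathbb P(X>t)\le 1/t$.
- Together with the lower bounds of [9, 10], this proves (1.1) for both models when $d\le2$.
- For two independent samples of $n$ points from a bounded density on $[0,1]^d$, $d\ge3$, the expected length of the greedy matching is within a constant factor of the expected optimum. The same holds for the sum of the $p$th powers of the lengths whenever $0<p<d/2$. Greedy matching for concave powers was analyzed earlier by Ottolini and Steinerberger [13].

We do not prove that $\mathbb E X^{d/2}=\infty$ for $d\ge3$, so that half of (1.1) remains open.

The proof stops the flow at distance $t$ and examines what is left. A set of diameter at most $t$ cannot contain both unused supply and unmet demand, so it suffices to bound the variance of their difference. We show that the total variance of these differences is at most that of the input, however far a disturbance may travel.

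The ingredients have precedents. The effect of a local change on a network flow was studied by Granot and Veinott [7]. For greedy matching, our contraction lemma is the familiar fact that changing one input of a comparator circuit changes only one output [4, 12]. The role of density fluctuations in two-species annihilation goes back to work on diffusing particles [3, 16]. Bounds for *optimal* transport in terms of covering numbers are due to Dudley [5].

Section 2 gives the definitions, and Section 3 proves two deterministic lemmas about residual capacities. Section 4 derives the main inequality and applies it to grids and random samples. Section 5 passes to infinite volume.

## 2 Problem Statement

Let $(S,\delta)$ be a separable metric space. For a finitely supported real function $g$, write $|g|=\sum_x|g(x)|$ and $g(B)=\sum_{x\in B}g(x)$.

An *instance* is a pair $(a,b)$ of finitely supported nonnegative functions on $S$, the *supply* and the *demand*. Let $U$ and $V$ be disjoint copies of a finite subset of $S$ containing both supports. The *capacity* $c$ equals $a$ on $U$ and $b$ on $V$. Nodes of capacity 0 carry no flow, so the choice of subset is immaterial. Every pair $e=(u,v)\in U\times V$ is an edge, of *length* $\delta(e)=\delta(u,v)$.

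A *flow* is a function $f:U\times V\to[0,\infty)$ such that

$$\sum_v f(u,v)\le c(u),\ \ u\in U,\qquad\qquad \sum_u f(u,v)\le c(v),\ \ v\in V.$$

A node is *saturated* if its inequality is an equality. This is the migration model of [11], with a complete edge set and no anchors.

### 2.1 Lexicographic Flows

The *profile* of a real function $h$ on the edges is given by

$$h[s]=\sum_{\delta(e)=s}h(e),\qquad s\ge0.$$

Write $h>_{\rm lex}0$ if the profile is nonzero and its first nonzero value, in order of increasing $s$, is positive. A flow $f$ is *lexicographically maximum* if no flow $g$ has $g-f>_{\rm lex}0$. Such flows exist, since they are obtained by maximizing finitely many linear functions in succession over a polytope. They all have the same profile.

The quantity we wish to bound is

$$L_t=|a|-\sum_{s\le t}f[s],$$

where $f$ is any lexicographically maximum flow. It is the supply that is shipped farther than $t$ or not shipped at all. If $|a|=|b|$, then all the supply is shipped.

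When all capacities are 1 and all lengths are distinct, the edges are maximized one at a time. The result is the *greedy matching*, which repeatedly matches the closest remaining pair.

For $v\in V$ of positive capacity, define the *radius* $R(v)$ under $f$ as follows. If $v$ is saturated, it is the greatest length of an edge carrying flow into $v$. Otherwise it is $\infty$.

**Lemma 2.1** *Let $f$ be lexicographically maximum. If $\delta(u,v)<R(v)$, then $u$ is saturated and sends no flow along an edge longer than $(u,v)$.*

*Proof.* Suppose not. Then each of $u$ and $v$ is either unsaturated or incident to a longer edge with positive flow. Remove a small amount $\varepsilon$ from these longer edges and add $\varepsilon$ to $(u,v)$. The result is a flow whose profile is unchanged below $\delta(u,v)$ and larger at $\delta(u,v)$, a contradiction. □

### 2.2 Canonical Flows

For $0\le t\le\infty$, a *$t$-flow* is a flow that uses only edges of length at most $t$. The lexicographically maximum $t$-flows form a nonempty polytope. In the presence of ties, they may leave different nodes unsaturated, so we single one out.

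The *canonical $t$-flow* is the lexicographically maximum $t$-flow that minimizes

$$Q(f)=\sum_{e\in U\times V}f(e)^2.$$

It is unique by strict convexity. Its construction therefore commutes with the isometries of $S$ and with the exchange of supply and demand.

The *residual* $r(w)$ of a node $w$ is $c(w)$ minus the total canonical $t$-flow on the edges at $w$. If $x\in S$ has copies $u\in U$ and $v\in V$, its *charge* is

$$q_t(x)=r(u)-r(v).$$

Other points have charge 0. Note that $q_t(S)=|a|-|b|$.

### 2.3 Random Instances

We consider random instances of the form

$$(a,b)=\sum_{i=1}^k(a_i,b_i),$$

where the summands, called *batches*, are independent and $\mathbb E(|a|+|b|)^2<\infty$. A batch might be the count at one location on one day, or a unit mass at the position of one bird. With $(a_i',b_i')$ an independent copy of $(a_i,b_i)$, define the *total variance*

$$\sigma^2=\frac12\sum_{i=1}^k\mathbb E\bigl(|a_i-a_i'|+|b_i-b_i'|\bigr)^2. \tag{2.1}$$

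If each batch is the capacity of one fixed node, then $\sigma^2$ is the sum of the variances of the capacities.

All partitions below are into Borel sets. The charges are measurable: once the order of the lengths and $t$ is fixed, the residuals depend only on the capacities, and they do so continuously by Lemma 3.2.

## 3 Residual Capacities

In this section the instances are deterministic. The first lemma recovers $L_t$ from the net charges of small sets.

**Lemma 3.1** *Let $\mathcal P$ be a finite partition of $S$ into sets of diameter at most $t$. Then*

$$2L_t=|a|-|b|+\sum_{B\in\mathcal P}|q_t(B)|.$$

*Proof.* Let $f$ be a lexicographically maximum flow. Its restriction to edges of length at most $t$ is lexicographically maximum among $t$-flows, because a better $t$-flow would also be better than $f$. Thus the canonical $t$-flow has value $|a|-L_t$, and

$$|r|=|a|+|b|-2(|a|-L_t)=2L_t-|a|+|b|.$$

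If $r(u)>0$ and $r(v)>0$ for $u\in U$ and $v\in V$, then $\delta(u,v)>t$, since otherwise the flow on $(u,v)$ could be increased. Within any $B\in\mathcal P$, the nonzero residuals therefore lie entirely in $U$ or entirely in $V$. Their sum is $|q_t(B)|$. Hence $|r|=\sum_B|q_t(B)|$. □

A small change in the capacities can alter the flow on many edges. The next lemma shows that its total effect on the residuals is nevertheless small.

We use the flow decomposition theorem [1] in the following form. A real function $h$ on the edges of a finite directed graph is a sum of flows along simple paths and simple cycles, where an edge traversed backwards counts negatively. Each summand has the same sign as $h$ on every edge it uses. Each path begins at a node where the net outflow of $h$ is positive and ends at one where it is negative. In particular, the values of the paths having an endpoint at $w$ add up to the absolute net outflow at $w$. A decomposition of this kind is also used in [11, Lemma 3.1].

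**Lemma 3.2** *Let $r,q_t$ and $r',q_t'$ be the residuals and charges of two instances $(a,b)$ and $(a',b')$, for the same $t$. Then*

$$|q_t-q_t'|\ \le\ |r-r'|\ \le\ |a-a'|+|b-b'|.$$

*Proof.* The first inequality is the triangle inequality. For the second, choose $U$ and $V$ large enough for both instances. Form the graph consisting of the edges of length at most $t$, a new node $o$, and new edges $(u,o)$ and $(o,v)$ for all $u\in U$ and $v\in V$.

Extend any $t$-flow to this graph by placing the unused capacity of each node on its new edge. The $t$-flows for capacities $c$ then correspond exactly to the nonnegative edge functions with net outflow $c(u)$ at each $u\in U$ and $-c(v)$ at each $v\in V$. Profiles and $Q$ continue to refer only to the original edges.

Let $f$ and $f'$ be the extended canonical $t$-flows, and decompose $h=f'-f$. We claim that the decomposition contains no cycle.

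Suppose $g$ is a cycle flow in the decomposition. On every edge, $f+g$ and $f'-g$ lie between $f$ and $f'$, so they are nonnegative. They have the same net outflows as $f$ and $f'$, respectively, so they are $t$-flows for the respective instances. The maximality of $f$ excludes $g>_{\rm lex}0$, and that of $f'$ excludes $-g>_{\rm lex}0$. Thus $g$ has zero profile, and both $f+g$ and $f'-g$ are lexicographically maximum $t$-flows.

The new edges form a tree, so $g$ is nonzero on some original edge. By uniqueness of the canonical flows,

$$Q(f+g)+Q(f'-g)>Q(f)+Q(f').$$

On the other hand, $g(e)(h(e)-g(e))\ge0$ for every edge $e$, which gives

$$Q(f+g)+Q(f'-g)-Q(f)-Q(f')=-2\sum_{e\in U\times V}g(e)\bigl(h(e)-g(e)\bigr)\le0.$$

This contradiction proves the claim.

The decomposition therefore consists of simple paths. A path with $o$ as an endpoint uses exactly one new edge, and any other path uses at most two. In either case, the number of new edges on the path is at most the number of its endpoints in $U\cup V$.

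Multiply this inequality by the value of the path and sum over all paths. The left side becomes the sum of $|h(e)|$ over the new edges, which is $|r-r'|$. The right side becomes the sum of the absolute net outflows of $h$ over $U\cup V$, which is $|a-a'|+|b-b'|$. □

## 4 Random Capacities

### 4.1 The Variance of the Charge

Lemma 3.2 does not say *where* the residuals change. We avoid needing this information by estimating the variances of all the parts together.

We use the Efron–Stein inequality in Steele's form [15]. Let $Z$ be a square-integrable function of $k$ independent random variables, and let $Z^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Then

$$\operatorname{Var}Z\le\frac12\sum_{i=1}^k\mathbb E\bigl(Z-Z^{(i)}\bigr)^2.$$

**Lemma 4.1** *For a random instance of total variance $\sigma^2$, any $t\ge0$, and any finite partition $\mathcal P$ of $S$,*

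$$\sum_{B\in\mathcal P}\operatorname{Var}q_t(B)\le\sigma^2.$$

*Proof.* Each $q_t(B)$ is square-integrable, since its absolute value is at most $|a|+|b|$. Let $q_t^{(i)}$ be the charge after the $i$th batch is replaced by its copy. By Lemma 3.2,

$$\sum_B\bigl(q_t(B)-q_t^{(i)}(B)\bigr)^2\le\Bigl(\sum_B\bigl|q_t(B)-q_t^{(i)}(B)\bigr|\Bigr)^2\le\bigl(|a_i-a_i'|+|b_i-b_i'|\bigr)^2.$$

Apply the Efron–Stein inequality to each $q_t(B)$, sum over $B$, and compare with (2.1). □

### 4.2 The Main Inequality

**Theorem 4.2** *Let $(a,b)$ be a sum of independent batches with total variance $\sigma^2$, as in Section 2.3. Let $\mathcal P$ be a partition of $S$ into $N$ sets of diameter at most $t$. Suppose that either*

(i) *$(a,b)$ and $(b,a)$ have the same distribution; or*

(ii) *$\mathbb E|a|=\mathbb E|b|$, and for all $B,B'\in\mathcal P$ some isometry of $S$ onto itself maps $B$ onto $B'$ and preserves the distribution of $(a,b)$.*

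*Then*

$$\mathbb E L_t\le\frac{\sigma\sqrt N}{2}.$$

*Proof.* We first show that $\mathbb E q_t(B)=0$ for every $B\in\mathcal P$. In case (i), exchanging supply and demand negates $q_t$ and preserves its distribution. In case (ii), the $N$ expectations are equal by symmetry, and their sum is $\mathbb E|a|-\mathbb E|b|=0$.

In both cases $\mathbb E|a|=\mathbb E|b|$. By Lemma 3.1, the Cauchy–Schwarz inequality, and Lemma 4.1,

$$2\,\mathbb E L_t=\sum_B\mathbb E|q_t(B)|\le\sum_B\sqrt{\operatorname{Var}q_t(B)}\le\Bigl(N\sum_B\operatorname{Var}q_t(B)\Bigr)^{1/2}\le\sigma\sqrt N.\qquad\square$$

In this generality the bound is tight up to a constant. Let $S$ consist of $N$ points at mutual distances greater than $t$, and let the $2N$ capacities be independent fair bits. Then $q_t=a-b$, so Lemma 3.1 gives $\mathbb E L_t=N/4$. The bound of the theorem is $N/(2\sqrt2)$.

### 4.3 Grids and Samples

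Counts on a grid give the migration model with many ties. The next result allows the distribution of the counts to vary arbitrarily from place to place. Distances are Euclidean in both corollaries.

**Corollary 4.3** *Let $S=\{1,\ldots,m\}^d$. Suppose all the counts $a(x)$ and $b(x)$ are independent with variance at most $s^2$, and that $a(x)$ and $b(x)$ have the same distribution for each $x$. Then for all $t>0$,*

$$\frac{\mathbb E L_t}{m^d}\le\frac{s}{\sqrt2}\left(\frac{\sqrt d}{t}+\frac1m\right)^{d/2}.$$

*Proof.* Take each count as a batch, so that $\sigma^2\le2s^2m^d$. Cubes of side $t/\sqrt d$ divide $S$ into at most $(m\sqrt d/t+1)^d$ parts. Apply Theorem 4.2(i). □

For $p>0$, the *$p$-cost* of a flow $f$ is $\sum_e f(e)\delta(e)^p$.

**Corollary 4.4** *Let the supply and the demand each consist of $n\ge2$ unit masses, with all $2n$ positions drawn independently from one distribution on $[0,1]^d$. For $0<t\le\sqrt d$,*

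$$\mathbb E L_t\le\sqrt n\,\bigl(2\sqrt d/t\bigr)^{d/2}.$$

*The expected $p$-cost of a lexicographically maximum flow is $O(n^{1-p/d})$ for $0<p<d/2$ and $O(\sqrt n\log n)$ for $p=d/2$, with constants depending only on $d$ and $p$.*

*If the distribution has a density bounded by $M$ and $0<p<d/2$, then the expected $p$-cost of the greedy matching is at most $C(d,p,M)$ times the expected minimum $p$-cost of a perfect matching.*

*Proof.* Take each point as a batch. Replacing one point changes the capacities by at most 2 in total, so $\sigma^2\le4n$. The cube has a partition into $\lceil\sqrt d/t\rceil^d\le(2\sqrt d/t)^d$ parts of diameter at most $t$. Theorem 4.2(i) gives the first assertion.

All the supply is shipped, so the $p$-cost equals $\int_0^{\sqrt d}pt^{p-1}L_t\,dt$. Using $L_t\le n$ for $t\le n^{-1/d}$, we see that its expectation is at most

$$n^{1-p/d}+p\,(2\sqrt d)^{d/2}\sqrt n\int_{n^{-1/d}}^{\sqrt d}t^{\,p-1-d/2}\,dt.$$

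This gives both cost bounds.

If there is a bounded density, the lengths are almost surely distinct, so the flow is the greedy matching. For a sufficiently small $\varepsilon=\varepsilon(d,M)>0$, a union bound shows that each supply point has probability at least $1/2$ of having no demand point within $\varepsilon n^{-1/d}$. The expected minimum $p$-cost is therefore at least $\varepsilon^pn^{1-p/d}/2$. □

For uniform points in the square, the expected length of the greedy matching is thus $O(\sqrt n\log n)$. The optimum has order $\sqrt{n\log n}$ [2].

## 5 Stable Matchings and Allocations

### 5.1 The Two Models

Let $\Xi$ and $H$ be independent Poisson processes of intensity 1 in $\mathbb R^d$. Call their points *red* and *blue*, respectively.

A partial matching of red points to blue points is *stable* if there are no red $x$ and blue $y$ that are each strictly closer to the other than to their own partners. An unmatched point is at distance $\infty$ from its partner. Almost surely there is exactly one stable partial matching, and it is perfect [10, Proposition 9].

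In the second model, the points of $\mathbb R^d$ are called *sites*. An *allocation* is a measurable map $\psi$, defined outside a null set of sites, with values in $H\cup\{\infty\}$, such that each *territory* $\psi^{-1}(y)$, $y\in H$, has volume at most 1.

A site $x$ *desires* $y\in H$ if $|x-y|<|x-\psi(x)|$, where $|x-\infty|=\infty$. The point $y$ *covets* $x$ if its territory has volume less than 1 or contains a site farther from $y$ than $x$. The allocation is *stable* if no site desires a point that covets it. Almost surely a stable allocation exists and is unique up to null sets [8].

By uniqueness, both models are invariant in distribution under translations. The law of the typical distance $X$ is defined as follows. In the matching, $\mathbb P(X>t)$ is the expected number of red points per unit volume whose partners are farther than $t$. In the allocation, it is the expected fraction of sites with $|x-\psi(x)|>t$.

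### 5.2 Finite Approximations

Fix $t>0$, and put $\ell=t/\sqrt d$ and $K=[0,\ell)^d$. Let $Z$ be the number of red points, or the volume of sites, in $K$ that are not assigned within distance $t$. Then

$$\mathbb E Z=\ell^d\,\mathbb P(X>t). \tag{5.1}$$

For $m\ge1$, let $S_m$ be the flat torus obtained from $[-m\ell,m\ell)^d$ by identifying opposite faces. It is partitioned into $N=(2m)^d$ translates of $K$, each of diameter at most $t$. Define an instance on $S_m$ as follows.

- In both models, the demand is a unit mass at each blue point in $S_m$.
- For the matching, the supply is a unit mass at each red point in $S_m$.
- For the allocation, the supply is a mass $(\ell/m)^d$ at each point of $(\ell/m)\mathbb Z^d$ in $S_m$.

Let $f_m$ be the canonical $\infty$-flow, with radii $R_m$. Let $Z_m$ be the supply in $K$ that $f_m$ does not ship within distance $t$. Put $\kappa=2$ for the matching and $\kappa=1$ for the allocation.

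**Lemma 5.1** *For all $m\ge1$, $\mathbb E Z_m\le\frac12\sqrt{\kappa\ell^d}$.*

*Proof.* Divide $S_m$ into cells of equal volume $\lambda$, and take the points of one color in one cell as a batch. In the allocation model, the supply is one further batch, which is deterministic and contributes nothing to (2.1).

A Poisson batch and its copy together contain a Poisson number of points with mean $2\lambda$ and second moment $2\lambda+4\lambda^2$. There are $\kappa N\ell^d/\lambda$ such batches, so

$$\sigma^2\le\kappa N\ell^d(1+2\lambda).$$

The expected supply and demand are both $N\ell^d$. Translations by $\ell\mathbb Z^d$ preserve the distribution and permute the $N$ parts transitively. Apply Theorem 4.2(ii) and let $\lambda\to0$ to obtain $\mathbb E L_t\le\frac N2\sqrt{\kappa\ell^d}$. By the same symmetry, $\mathbb E Z_m=\mathbb E L_t/N$. □

### 5.3 Passing to the Limit

We show that $Z_m\to Z$ almost surely. For a fixed realization, it suffices to show that every subsequence has a further subsequence converging to $Z$. We use without further comment that for large $m$, torus balls with bounded centers and radii coincide with Euclidean balls.

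**Lemma 5.2** *In the matching model, $Z_m\to Z$ almost surely.*

*Proof.* Fix a realization in which both point sets are locally finite, the stable partial matching is unique, and the red–blue distances in each $S_m$ are distinct. These conditions hold almost surely, and they imply that each $f_m$ is a partial matching.

By a diagonal argument, any subsequence has a further subsequence along which $f_m(x,y)$ is eventually constant for every red $x$ and blue $y$. The limit is a partial matching.

Suppose a pair $x,y$ violates stability in the limit. Then neither point has a partner within distance $|x-y|$. There are only finitely many candidates within that distance, so the same is true in $f_m$ for large $m$. In particular $R_m(y)>|x-y|$. By Lemma 2.1, $x$ then has a partner within distance $|x-y|$, a contradiction.

The limit is therefore the unique stable matching. Only finitely many pairs can contribute to the supply shipped from $K$ within distance $t$, so $Z_m\to Z$ along this subsequence. □

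**Lemma 5.3** *In the allocation model, $Z_m\to Z$ almost surely.*

*Proof.* Fix a locally finite realization of $H$ for which the stable allocation is unique up to null sets. Given any subsequence, pass to a further one along which $R_m(y)$ converges to some $R(y)\in[0,\infty]$ for every $y\in H$.

Discard the sites equidistant from two blue points, and those at distance exactly $R(y)$ or $t$ from some blue point $y$. They form a null set. For any other site $x$, let $\psi(x)$ be the nearest $y\in H$ with $|x-y|<R(y)$, or $\infty$ if there is none.

Let $u_m(x)$ be the grid point $u$ with $x\in u+[0,\ell/m)^d$, and put

$$g_m(x,y)=(m/\ell)^d\,f_m(u_m(x),y),$$

with value 0 if $x$ or $y$ is outside $S_m$. Then $\sum_y g_m(x,y)\le1$, and $\int g_m(x,y)\,dx$ is the flow into $y$. We claim that for each remaining site $x$ and each $y\in H$, for all large $m$,

$$g_m(x,y)=\begin{cases}1,&\text{if }\psi(x)=y,\\0,&\text{otherwise.}\end{cases} \tag{5.2}$$

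If $|x-y|>R(y)$, then eventually $\delta(u_m(x),y)>R_m(y)$, so $g_m(x,y)=0$. This covers every $y$ when $\psi(x)=\infty$.

Suppose instead that $\psi(x)=z\in H$. The preceding argument covers the finitely many blue points nearer to $x$ than $z$. For large $m$ we have $\delta(u_m(x),z)<R_m(z)$. By Lemma 2.1, $u_m(x)$ is saturated and ships only to points no farther from it than $z$. Since $x$ is not equidistant from two blue points, for large $m$ these are just $z$ and the points already covered. All its supply therefore goes to $z$. This proves (5.2).

By Fatou's lemma, each territory of $\psi$ has volume at most 1. If $R(y)<\infty$, then for large $m$ the point $y$ is saturated and $g_m(\cdot,y)$ is supported in a fixed ball. In that case, bounded convergence shows that its territory has volume exactly 1.

Now suppose $x$ desires $y$. By the definition of $\psi$, we have $R(y)<|x-y|$. The territory of $y$ thus has volume 1 and lies within distance $R(y)$ of $y$, so $y$ does not covet $x$. Hence $\psi$ is the stable allocation, up to a null set.

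Finally, (5.2) and bounded convergence give

$$Z_m=\int_K\Bigl(1-\sum_{y:\ \delta(u_m(x),y)\le t}g_m(x,y)\Bigr)dx\ \longrightarrow\ \operatorname{vol}\{x\in K:|x-\psi(x)|>t\}=Z.\qquad\square$$

### 5.4 The Tail Bound

**Theorem 5.4** *Let $d\ge1$ and $t>0$. In the stable matching of two independent Poisson processes of intensity 1 in $\mathbb R^d$,*

$$\mathbb P(X>t)\le\frac{d^{d/4}}{\sqrt2}\,t^{-d/2}.$$

*In the stable allocation of Lebesgue measure to a Poisson process of intensity 1, with territories of volume at most 1,*

$$\mathbb P(X>t)\le\frac{d^{d/4}}{2}\,t^{-d/2}.$$

*Proof.* By Lemmas 5.1–5.3 and Fatou's lemma,

$$\mathbb E Z\le\liminf_{m\to\infty}\mathbb E Z_m\le\tfrac12\sqrt{\kappa\ell^d}.$$

Now use (5.1) and substitute $\ell=t/\sqrt d$. □

**Corollary 5.5** *In both models of Theorem 5.4 and in every dimension, $\mathbb E X^\alpha<\infty$ for $0<\alpha<d/2$. For $d=1,2$, these are the only finite moments of positive order.*

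*Proof.* The first assertion follows by integrating the tail bound. For $d=1,2$, it is known that $\mathbb E X^{d/2}=\infty$ for every translation-invariant perfect matching of the two Poisson processes [10], and for the critical stable allocation [9]. This gives the second assertion. □
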